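# AN ELEMENTARY PROOF OF FUCHS' RECOVERY CONDITION FOR SPARSE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse representation can be sought by minimizing the $\ell_1$-norm of the coefficients under an $\ell_p$ bound on the residual. For a noiseless signal built on linearly independent columns, Fuchs gave a condition under which the support and the signs are recovered when the bound is small. We give a short, self-contained proof that needs no dual program, sub-differential or separation theorem. Under his condition, it shows that every optimum has the right support and signs for $1\le p\le\infty$, and that the optimum is unique for $1<p<\infty$. The original statement also asserts uniqueness for $p=1$ and $p=\infty$. We show by example that this assertion is false.

## 1. INTRODUCTION

We are given a real $(n,m)$-matrix $A$ with columns $a_j$ and a signal $b=Ax_o$. The question is whether the signs of $x_o$ can be read from the optima of

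$$\min_x\ \|x\|_1\quad\text{subject to}\quad\|Ax-b\|_p\le\rho. \tag{Opt$_p$}$$

Here $1\le p\le\infty$, and $q$ is defined by $\frac1p+\frac1q=1$. We assume $x_o\neq0$, since otherwise $x_o$ is obviously the only optimum.

The notation follows [1]. The columns of $A$ on the support of $x_o$ form $\bar A_o$ and the others form $\bar{\bar A}_o$. Every $x\in\mathbb R^m$ is split accordingly into $\bar x$ and $\bar{\bar x}$. A point $x$ *recovers* $x_o$ if $\operatorname{sign}(x)=\operatorname{sign}(x_o)$, with $\operatorname{sign}(0)=0$.

Fuchs' condition is that some vector $d$ satisfies both

$$d\in\arg\min_g\ \{\|g\|_q\ :\ \bar A_o^Tg=\operatorname{sign}(\bar x_o)\} \tag{1}$$

and

$$\|\bar{\bar A}_o^Td\|_\infty<1. \tag{2}$$

Theorem 2 of [1] states that, if in addition $\bar A_o$ has full column rank and $\rho$ is small enough, then (Opt$_p$) has a unique optimum, which recovers $x_o$.

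Section 2 proves all of this statement except uniqueness for $p=1$ and $p=\infty$, which Section 3 disproves. For these two values we describe all the optima and show that each of them recovers $x_o$.

Beyond linear algebra and the existence of a maximum on a compact set, the proof of recovery uses only Hölder's inequality, in the form

$$\|g\|_q=\max_{\|w\|_p\le1}\ g^Tw. \tag{3}$$

Uniqueness also uses the strict convexity of the $\ell_p$ ball for $1<p<\infty$.

## 2. PROBLEM FORMULATION

### 2.1. Previous results

The case $p=2$ goes back to [2]. For general $p$, the proof in [1] computes the dual of (Opt$_p$) and expresses optimality through two sub-differentials. It then dualizes a second program, derived from (1). Strong duality and complementary slackness for this second pair supply a direction $z$, and the optimality conditions are checked at $x_o-\rho z$.

The closest later result known to us is Lemma 1 of Degraux, Peyré, Fadili and Jacques [3], which also covers situations where the support grows. Its proof combines Fenchel–Rockafellar duality with the Karush–Kuhn–Tucker conditions of an auxiliary program. Both proofs exhibit one optimum and do not examine the others. Uniqueness under strictly convex losses is studied in [4].

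We keep the form $x_o-\rho z$ from [1]. Our lower bound (7) is the usual certificate inequality, whose case $\rho=0$ underlies [2, 4, 5]. The statement of Lemma 1 is an instance of minimum norm duality, ordinarily deduced from the Hahn–Banach theorem [6, Ch. 5].

The simplification comes from obtaining $z$ directly, by maximizing one quadratic function on the unit ball. This function is an augmented Lagrangian, and the exactness of such functions at an optimal multiplier is a known principle [7]. Quadratic penalties have also been used to prove duality theorems, with a passage to the limit [8]. No limit is needed here, and none of these results is assumed below.

### 2.2. Optimality conditions

Given $d$, define the set of directions

$$Z=\{z\in\mathbb R^m\ :\ \bar{\bar z}=0,\ \ \|Az\|_p\le1,\ \ d^TAz=\|d\|_q\}. \tag{4}$$

**Lemma 1.** If $d$ satisfies (1), then $Z$ is not empty.

*Proof.* Let $P$ be the orthogonal projector onto $\ker\bar A_o^T$, and let $v$ maximize

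$$f(w)=d^Tw-\tfrac12\|Pw\|_2^2$$

on the ball $\|w\|_p\le1$. The gradient of $f$ at $v$ is $g=d-Pv$. For any $w$ in the ball, the segment from $v$ to $w$ lies in the ball, so $g^T(w-v)\le0$. By (3), this means $\|g\|_q=g^Tv$.

Since $\bar A_o^Tg=\bar A_o^Td$, the vector $g$ is feasible in (1). Hence

$$d^Tv\ \le\ \|d\|_q\ \le\ \|g\|_q\ =\ d^Tv-\|Pv\|_2^2. \tag{5}$$

It follows that $d^Tv=\|d\|_q$ and $Pv=0$. The latter places $v$ in the range of $\bar A_o$. Thus $v=Az$ for some $z$ with $\bar{\bar z}=0$, and this $z$ is in $Z$. $\square$

**Theorem 1.** Let $1\le p\le\infty$ and $b=Ax_o$. Assume that $\bar A_o$ has full column rank and that $d$ satisfies (1) and (2). For all sufficiently small $\rho>0$, the set of optima of (Opt$_p$) is the non-empty set $x_o-\rho Z$, and every optimum recovers $x_o$. If $1<p<\infty$, the optimum is unique.

*Proof.* The rank assumption makes $Z$ bounded. For all small enough $\rho$ we therefore have

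$$\operatorname{sign}(x_o-\rho z)=\operatorname{sign}(x_o)\quad\text{for all } z\in Z. \tag{6}$$

By (1) and (2), $\|A^Td\|_\infty\le1$. Together with (3), this gives, for every feasible $x$,

$$\|x\|_1\ \ge\ d^TAx\ =\ d^Tb-d^T(b-Ax)\ \ge\ d^Tb-\rho\|d\|_q. \tag{7}$$

Let $x=x_o-\rho z$ with $z\in Z$. Then $b-Ax=\rho Az$, so $x$ is feasible and the second inequality is an equality. So is the first, by (6) and $\bar A_o^Td=\operatorname{sign}(\bar x_o)$. These points are therefore optimal, and by Lemma 1 there is at least one.

Consequently, any optimum $x$ gives equality throughout (7). The gap in the first inequality is the sum of the non-negative terms $|x_j|-(a_j^Td)x_j$, so (2) forces $\bar{\bar x}=0$. Feasibility and equality in the second inequality then say that $(x_o-x)/\rho\in Z$. The optima are thus exactly the points of $x_o-\rho Z$, and they recover $x_o$ by (6).

Finally, let $1<p<\infty$ and suppose that $z\ne z'$ both lie in $Z$. Then $Az\neq Az'$ by the rank assumption, so their midpoint $w$ has $\|w\|_p<1$ by strict convexity. But $d^Tw=\|d\|_q>0$, which contradicts Hölder's inequality. $\square$

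The limiting value $\rho=0$ needs nothing more. The point $x_o$ gives equality in (7), so every optimum has $\bar{\bar x}=0$, and equals $x_o$ by the rank assumption.

The proof applies to every $\rho>0$ that satisfies (6), which gives an explicit range. If $r_j$ is the $j$-th row of the pseudo-inverse $\bar A_o^+$, then $\bar z=\bar A_o^+Az$ yields $|\bar z_j|\le\|r_j\|_q$ for $z\in Z$. It is therefore enough that

$$\rho<\min_j\ |\bar x_{o,j}|\,/\,\|r_j\|_q .$$

For $1<p<\infty$, the equality case of Hölder's inequality identifies the vector $v$ of Lemma 1, and the optimum is given by

$$\bar x=\bar x_o-\rho\,\bar A_o^+v,\qquad v_i=\operatorname{sign}(d_i)\,\big(|d_i|/\|d\|_q\big)^{q-1}.$$

## 3. ILLUSTRATIVE EXAMPLES

We first show that uniqueness can fail for $p=1$ and for $p=\infty$. Take $x_o=[1\ \ 1\ \ 0]^T$ and

$$p=1:\qquad A=\begin{bmatrix}1&0&1\\0&1&-1\end{bmatrix},\qquad d=\begin{bmatrix}1\\1\end{bmatrix},$$

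$$p=\infty:\qquad A=\begin{bmatrix}1&1&0\\1&-1&1\end{bmatrix},\qquad d=\begin{bmatrix}1\\0\end{bmatrix}.$$

In both cases $\bar A_o$ is invertible, $d$ is the only feasible point in (1), and $a_3^Td=0$. All the hypotheses of [1, Theorem 2] hold.

In both cases also $\|d\|_q=1$ and, when $z_3=0$,

$$\|Az\|_p=|z_1|+|z_2|,\qquad d^TAz=z_1+z_2 .$$

Thus $Z$ is a segment, and for every $0<\rho<1$ the optima are

$$x=\begin{bmatrix}1-t\rho\\1-(1-t)\rho\\0\end{bmatrix},\qquad 0\le t\le1 .$$

There are infinitely many, and all of them recover $x_o$. Normalizing the columns in the $\ell_2$-norm does not restore uniqueness: it leaves $Z$ unchanged in the first case and multiplies it by $\sqrt2$ in the second.

Next we show that Theorem 1 needs the inequality in (2) to be strict. Keep the same $x_o$, let $p=1$, and take the matrix of example (E) in [1],

$$A=\begin{bmatrix}1&0&2/3\\0&1&2/3\\0&0&1/3\end{bmatrix}.$$

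The vector $d=[1\ \ 1\ \ {-1}]^T$ satisfies (1) and has $a_3^Td=1$. The bound (7) is still valid and reads $\|x\|_1\ge2-\rho$. For $0<\rho<\frac12$ it is attained at the feasible point $[1-2\rho\ \ \ 1-2\rho\ \ \ 3\rho]^T$, which does not recover $x_o$.

## 4. CONCLUSIONS AND PERSPECTIVES

The recovery theorem of [1] reduces to two chains of inequalities. Chain (5) turns the minimality of $d$ into a direction carried by the support of $x_o$. Chain (7) shows that, for small $\rho$, such directions give all the optima. For $p=1$ and $p=\infty$, the optimum is then unique exactly when $Z$ is a single point.

Since (3) is the definition of a dual norm, the same proof applies to any norm on the residual, with its dual norm in (1). It gives uniqueness whenever the unit ball is strictly convex. As in [1], the signal is noiseless throughout. Noisy signals are treated in [3] for $p=1$, $2$ and $\infty$, under further assumptions.
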